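\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Gam}{Gam}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Whittle--Mat\'ern fields with prescribed variance and local range
on metric graphs, domains and manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficients of a generalized Whittle--Mat\'ern field are linked to its
variance and range by formulas that fail near vertices and boundaries, and
wherever the coefficients vary quickly. We prove that the variance and the local
range can nevertheless be prescribed exactly. Here the local range is defined
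through the error of prediction across a small gap, and the model class is
parameterized by the ground state of its operator, so that the coefficient
$\kappa^2$ may be negative or a distribution. On a connected compact metric graph,
bounded Lipschitz domain or closed manifold, and for every smoothness $\nu>0$, each
pair of positive continuous functions is the standard deviation and the local
range of exactly one field in this class. The reason is that the map from the
operator to the diagonal of its negative power is a global diffeomorphism. For
small local ranges with a bounded ratio of maximum to minimum, the practical
correlation range is comparable to the local range. On metric graphs with $\nu>1$,
we also characterize the local ranges that are attained with bounded $\kappa^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic partial differential equations provide Gaussian models that can be used
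on Euclidean domains, surfaces and networks alike
\citep{Lindgren2011,BolinSimasWallin2024,BolinKovacs2024}. On a space $\Gamma$ of
dimension $n$, a generalized Whittle--Mat\'ern field is the solution to
\begin{equation}\label{eq:spde}
 L^{\alpha/2}(\tau u)=\mathcal W,\qquad L=\kappa^2-\Delta,
\end{equation}
where $\mathcal W$ is white noise, $\kappa$ and $\tau$ are functions, and
$\nu=\alpha-n/2>0$ is the smoothness. On $\R^n$ with constant coefficients, $u$ has
a Mat\'ern covariance \citep{Whittle1963}. Its range $r$ and standard deviation
$\sigma$ are then given by
\begin{equation}\label{eq:nominal}
 r=\frac{\sqrt{8\nu}}{\kappa},\qquad \tau^2\sigma^2=c_\nu r^{2\nu},\qquad
 c_\nu=\frac{\Gam(\nu)}{(8\nu)^\nu(4\pi)^{n/2}\Gam(\alpha)},
\end{equation}
where $\Gam$ is the Gamma function. Covariates and prior knowledge concern $\sigma$
and $r$ rather than $\kappa$ and $\tau$. One would therefore like to specify these
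two functions directly, in such a way that
\begin{enumerate}[(i)]
\item every specification is attained exactly, whatever the geometry and the
smoothness;
\item it is attained by only one model, which depends smoothly on it;
\item the model keeps the form \eqref{eq:spde}, with a local operator of second
order.
\end{enumerate}

The common practice is to apply \eqref{eq:nominal} pointwise. A recent example on
networks is \citet{Lilleborge2026}, who stress that the resulting parameters are
only approximate. The error is not small: where $k$ half-lines meet, the variance
is $2/k$ times its nominal value. \citet{Daon2018} reduced the corresponding
boundary effect on Euclidean domains by optimizing a Robin coefficient and by
rescaling the field. On metric graphs, \citet{BolinRiera2025} asked for
non-stationary fields of arbitrary smoothness whose variance and range can be
controlled. They obtained control of the variance by dividing the field by its
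standard deviation, which led to their variance-stationary fields. This division
leaves the correlations unchanged, so the distortion of the range remains. The
isotropic models of \citet{Anderes2020} and \citet{BolinSimas2026} have constant
variance, but are not differentiable and are not defined through \eqref{eq:spde}.

In this work we show that (i)--(iii) can be met on compact metric graphs, bounded
Lipschitz domains and closed manifolds, for all $\nu>0$ and all positive continuous
$\sigma$ and $r$. Two points have to be made precise. First, the range that is
prescribed exactly is the \emph{local range}, which is the range of the Mat\'ern
field that is equally hard to predict across a small gap. The distance at which the
correlation falls below $0.1$ is controlled up to constant factors, when the local
range is small and its maximum and minimum are comparable. Second, $L$ is specified
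by its lowest eigenvalue and its ground state. This includes all the usual
operators, but also allows $\kappa^2$ to be negative or a distribution. An example
on trees shows that such an enlargement cannot be avoided.

The underlying problem is to find $L$ from the diagonal $L^{-\alpha}(x,x)$. For
$\alpha=1$ on the real line there is an explicit inversion formula, which
\citet{KillipVisan2019} used to obtain a diffeomorphism near a constant potential.
A related question in density functional theory is to find a potential from a
particle density. There, uniqueness at positive temperature goes back to
\citet{Mermin1965}, and existence on the circle was proved by \citet{Mehats2010}
and \citet{Sutter2025}. In higher dimensions, \citet{Duboscq2019} characterized the
constrained entropy minimizer through a quadratic form, and \citet{SuLiu2027} proved
local invertibility for ground states on closed manifolds. These results concern
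other functions of $L$, and they rely on finite kinetic energy. For $L^{-\alpha}$
that energy is infinite when $\nu\le1$. Our inversion theorem is global, holds in
every dimension, and requires only that the prescribed diagonal is measurable,
bounded and bounded away from zero. Its main ingredient is an a priori bound on the
ground state, proved by an induction from high to low frequencies.

The paper proceeds as follows. Section~\ref{sec:model} introduces the model class
and states the results. Section~\ref{sec:inversion} reduces the main theorem to two
propositions, and Section~\ref{sec:conc} concludes. The remaining proofs are given
in the appendices.

\section{Gaussian fields with prescribed variance and local range}\label{sec:model}

\subsection{Preliminaries}

The following assumption is in force throughout.

\begin{assum}\label{ass}
The space $\Gamma$ is connected and is either a compact metric graph $(n=1)$, the
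closure of a bounded Lipschitz domain in $\R^n$, or a closed Riemannian manifold of
dimension $n$. Further, $\nu=\alpha-n/2>0$.
\end{assum}

We write $d$ for the shortest-path distance in $\Gamma$, $B(x,h)$ for the open ball
of radius $h$, and $|E|$ for the length or volume of $E\subset\Gamma$. On a graph,
$H^1(\Gamma)$ consists of the continuous functions that belong to $H^1$ on each
edge. The operator $-\Delta$ is associated with the form $\int|\nabla f|^2$ on
$H^1(\Gamma)$, so it has Kirchhoff vertex conditions or Neumann boundary conditions.
A point is \emph{regular} if it is neither a vertex nor a boundary point. In all
three cases, balls $B=B(x,h)$ satisfy
\begin{equation}\label{eq:geometry}
 ch^n\le|B|\le Ch^n,\qquad \int_B|f-f_B|^2\le Ch^2\int_B|\nabla f|^2,
 \qquad h\le1,
\end{equation}
where $f_B$ is the mean of $f$ over $B$, and the upper volume bound holds for all
$h>0$. For Lipschitz domains, see \citet[Ch.~3]{Gyrya2011}. The positive constants
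$c$ and $C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{The model class}

A \emph{weight} is a positive function $w$ with $\log w\in L_\infty(\Gamma)$. Let
$A_w$ be the operator on $L_2(\Gamma,w\,dx)$ associated with the form
$\int w|\nabla f|^2$ on $H^1(\Gamma)$, that is, $A_wf=-w^{-1}\nabla\cdot(w\nabla f)$.
We consider the class $\mathcal L$ of self-adjoint operators on $L_2(\Gamma)$ of the
form
\[
 L=w^{1/2}(\lambda+A_w)w^{-1/2},\qquad \lambda>0 .
\]
The lowest eigenvalue of $L$ is $\lambda$ and its ground state is $\sqrt w$. Hence
$L$ determines $\lambda$, and it determines $w$ up to a constant factor. Formally,
\[
 L=\kappa^2-\Delta,\qquad \kappa^2=\lambda+\frac{\Delta\sqrt w}{\sqrt w}.
\]

We call a positive definite operator $\kappa^2-\Delta$ \emph{classical} if
$\kappa^2$ is a bounded real function, of any sign. Such an operator has a positive
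continuous ground state $\sqrt w$, and the ground state representation
\[
 \int|\nabla f|^2+\kappa^2f^2=\int w|\nabla(f/\sqrt w)|^2+\lambda f^2
\]
shows that it belongs to $\mathcal L$. Conversely, every continuous weight is a
uniform limit of weights of classical operators, obtained by replacing $\sqrt w$
with $e^{t\Delta}\sqrt w$.

Let $0=\mu_1<\mu_2\le\cdots$ be the eigenvalues of $A_w$, let $\psi_j$ be
corresponding eigenfunctions that are orthonormal in $L_2(\Gamma,w\,dx)$, and put
$\lambda_j=\lambda+\mu_j$. The solution to \eqref{eq:spde} is
\[
 u=\tau^{-1}\sqrt w\,v,\qquad v=\sum_j\lambda_j^{-\alpha/2}Z_j\psi_j,
\]
where the $Z_j$ are independent standard Gaussian variables. The covariance
$\varrho(x,y)=\sum_j\lambda_j^{-\alpha}\psi_j(x)\psi_j(y)$ of $v$ is continuous and
positive (Appendix~\ref{app:heat}). We write
\[
 G(x)=\varrho(x,x),\qquad S_L(x)=w(x)G(x).
\]
Thus $S_L$ is the diagonal of the kernel of $L^{-\alpha}$, and
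$\V(u(x))=S_L(x)/\tau(x)^2$. The next result shows that $S_L$ is also a property of
the correlation structure.

\begin{proposition}\label{prp:local}
Let $w$ and $\tau$ be positive and continuous, and let $x$ be a regular point. There
is a constant $b_\nu\in(0,\infty)$, depending only on $\nu$ and $n$, such that
\[
 \lim_{\delta\to0}\delta^{-2\nu}\,
 \frac{\V\bigl(u(x)\mid u(y):d(x,y)\ge\delta\bigr)}{\V(u(x))}=\frac{b_\nu}{S_L(x)}.
\]
For a Mat\'ern field on $\R^n$ with smoothness $\nu$ and range $r$, this limit equals
$b_\nu/(c_\nu r^{2\nu})$.
\end{proposition}

We therefore define the \emph{local range} of $u$ as
\[
 r(x)=\bigl(S_L(x)/c_\nu\bigr)^{1/(2\nu)}.
\]
At regular points it is the range of the Mat\'ern field with the same relative
prediction error, and it extends continuously to the other points. It does not
depend on $\tau$. For example, with constant $\kappa$, the local range at a vertex
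of degree $k$ with long edges is approximately $(2/k)^{1/(2\nu)}$ times the nominal
range. The same is true of the variance-stationary field.

\subsection{Exact control of variance and local range}

For $\ell\in L_\infty(\Gamma)$ with mean $\bar\ell$, let $L_\ell$ be the operator
with $w=e^\ell$ and $\lambda=e^{-\bar\ell}$. Then $\ell\mapsto L_\ell$ is a bijection
from $L_\infty(\Gamma)$ onto $\mathcal L$. Define
\[
 \Phi(\ell)=\log S_{L_\ell}=\ell+\log G .
\]
The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item The map $\Phi$ is a $C^1$-diffeomorphism of $L_\infty(\Gamma)$ onto itself. In
particular, for every measurable $S$ that is bounded and bounded away from zero,
there is exactly one $L\in\mathcal L$ with $S_L=S$ almost everywhere. Its weight is
continuous if and only if $S$ is.
\item Let $\sigma$ and $r$ be positive and continuous on $\Gamma$. There is exactly
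one pair $(L,\tau)$, with $L\in\mathcal L$ and with $w$ and $\tau$ positive and
continuous, for which the solution to \eqref{eq:spde} has standard deviation
$\sigma(x)$ and local range $r(x)$ at every $x\in\Gamma$. It satisfies
$\tau^2=c_\nu r^{2\nu}/\sigma^2$.
\end{enumerate}
\end{theorem}

Thus the second formula in \eqref{eq:nominal} becomes exact, and only the choice of
$\kappa$ has to be corrected. The uniqueness is also an identifiability statement:
for given $\alpha$, the local range determines all correlations, and for given
$\alpha$ and $\tau$, the marginal variances determine the law of the field. Taking
constant functions gives a canonical stationary model.

\begin{corollary}\label{cor:stat}
For all constants $\sigma,r>0$, the class in Theorem~\ref{thm:main}(ii) contains
exactly one field with standard deviation $\sigma$ and local range $r$ everywhere. It
has constant $\tau$ and, by uniqueness, its law is invariant under the isometries of
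$\Gamma$.
\end{corollary}

\subsection{The practical correlation range}

We next relate the local range to correlations at positive distances.

\begin{proposition}\label{prp:practical}
Let $w$ be continuous, and suppose that $R/M\le r\le MR$ for some $0<R\le1$ and
$M\ge1$. There are $c,C,\beta>0$, depending only on $\Gamma$, $\alpha$ and $M$, such
that for all $x,y\in\Gamma$,
\[
 1-C\bigl(d(x,y)/R\bigr)^\beta\le\Cor(u(x),u(y))\le Ce^{-c\,d(x,y)/R}.
\]
\end{proposition}

Hence, for small $R$, the distance at which the correlation first falls below $0.1$
lies between two fixed multiples of $R$. No smoothness of $r$ is needed for this.

For $\alpha=1$ on a graph, the bounds can be made explicit. Let $d_r$ be the
shortest-path distance for the length element $dx/r(x)$, and let
\[
 d_r^{\rm res}(x,y)=\sup_{f}\frac{(f(x)-f(y))^2}{\int r|f'|^2}
\]
be the corresponding resistance metric, where $f$ ranges over the non-constant
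functions in $H^1(\Gamma)$. The two metrics coincide on trees.

\begin{proposition}\label{prp:markov}
Let $\Gamma$ be a metric graph, let $\alpha=1$ and let $w$ be continuous. Then
\[
 e^{-2d_r(x,y)}\le\Cor(u(x),u(y))\le e^{-2d_r^{\rm res}(x,y)},\qquad x,y\in\Gamma .
\]
\end{proposition}

\begin{remark}\label{rem:tree}
On a tree with $\alpha=1$, the field in Corollary~\ref{cor:stat} therefore has the
isotropic covariance $\sigma^2e^{-2d(x,y)/r}$. At a vertex $z\ne x$, the outward
derivatives of $e^{-2d(x,\cdot)/r}$ sum to $(2/r)(2-\deg z)e^{-2d(x,z)/r}$. The Green
function of a classical operator satisfies the Kirchhoff conditions at $z$, so this
operator is not classical. The coefficient $\kappa^2$ has point masses at the
vertices of degree other than two.
\end{remark}

\subsection{Regularity of the field on metric graphs}

On a metric graph, let $\mathcal D$ be the set of continuous functions that have a
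Lipschitz derivative on each edge and whose outward derivatives sum to zero at each
vertex.

\begin{proposition}\label{prp:regularity}
Let $\Gamma$ be a metric graph, and let $u$ and $L$ be given by
Theorem~\ref{thm:main}(ii).
\begin{enumerate}[(i)]
\item If $\sigma$ and $r$ are $C^\infty$ on a closed edge $e$, then $u|_e$ has a
modification in $C^{m,\gamma}(e)$ for all integers $m\ge0$ and $\gamma\in(0,1)$ with
$m+\gamma<\nu$.
\item If $\alpha>3/2$, then $L$ is classical if and only if $r\in\mathcal D$.
\end{enumerate}
\end{proposition}

In particular, the fields in Corollary~\ref{cor:stat} have the sample path regularity
of a Mat\'ern process on each edge. For $\alpha>3/2$ they solve \eqref{eq:spde} with
constant $\tau$ and a bounded function $\kappa^2$, which we do not claim to be
positive.

\section{Inversion of the variance map}\label{sec:inversion}

\subsection{Main idea}

The function $G$ is H\"older continuous even when $w$ is only bounded, so $\Phi$ is a
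compact perturbation of the identity. We show that it is proper and locally
invertible.

Properness requires a bound on $w$ in terms of $S_L$, although all the usual
estimates for $A_w$ depend on bounds for $w$. To break this circle, we construct
subsolutions $g$ of $A_wg\le\Lambda g$ that are comparable to $\sqrt G$. The weight
$wg^2$ is then comparable to $S_L$, so estimates for this weight have known
constants. For very large $\Lambda$, the standard deviation of the low-frequency
part of $v$ is such a subsolution. We show that $\Lambda$ can be halved repeatedly,
at a summable cost, until it reaches a level that depends only on $\Gamma$, $\alpha$
and the bounds for $S_L$.

For local invertibility we use the positive definiteness of the response of $S_L$ to
a change of $\kappa^2$, together with a Fredholm argument. This strategy is familiar
from density functional theory; see \citet{SuLiu2027}. Here the perturbations are
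too rough to have finite energy, so we apply the positivity to the adjoint equation,
after showing that its solutions are sufficiently regular.

\subsection{Proof of the main theorem}

\begin{proposition}\label{prp:apriori}
Let $L\in\mathcal L$ satisfy $M^{-1}R^{2\nu}\le S_L\le MR^{2\nu}$ almost everywhere,
where $0<R\le1$. There is a constant $C$, depending only on $\Gamma$, $\alpha$ and
$M$, such that $C^{-1}\le\lambda R^2\le C$ and $w(x)\le Cw(y)$ for almost all $x,y$
with $d(x,y)\le8R$.
\end{proposition}

\begin{proposition}\label{prp:derivative}
The map $\Phi:L_\infty(\Gamma)\to L_\infty(\Gamma)$ is continuously differentiable,
and $D\Phi(\ell)$ is invertible for every $\ell$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\Phi(\ell_i)$ converges in $L_\infty(\Gamma)$.
Proposition~\ref{prp:apriori} with $R=1$ bounds the mean and the oscillation of
$\ell_i$, so the sequence $(\ell_i)$ is bounded. By Appendix~\ref{app:heat}, the
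corresponding functions $\log G_i$ are uniformly bounded and equicontinuous. Hence
$\ell_i=\Phi(\ell_i)-\log G_i$ has a convergent subsequence, and $\Phi$ is proper.

By Proposition~\ref{prp:derivative}, $\Phi$ is a local $C^1$-diffeomorphism. A proper
local homeomorphism between Banach spaces is a homeomorphism onto the target space
\citep[Ch.~3]{Ambrosetti1993}. Since $\Phi(\ell)-\ell$ is always continuous, this
proves (i). For (ii), the two requirements are $S_L=c_\nu r^{2\nu}$ and
$\tau^2=S_L/\sigma^2$, and (i) applies.
\end{proof}

\begin{remark}
The field in Theorem~\ref{thm:main}(ii) is $u=\sigma v/\sqrt G$. It is thus the
normalization of \citet{BolinRiera2025}, applied to a suitably weighted Laplacian.
The weight can be reached from any starting point $\ell_0$. If
$\Phi_*=\log(c_\nu r^{2\nu})$, then
$\ell_t=\Phi^{-1}\bigl(\Phi_*+e^{-t}(\Phi(\ell_0)-\Phi_*)\bigr)$ solves Newton's flow
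$\dot\ell=-D\Phi(\ell)^{-1}(\Phi(\ell)-\Phi_*)$ and converges to the solution at the
rate $e^{-t}$.
\end{remark}

\section{Conclusion}\label{sec:conc}

Once the operator is specified through its ground state, the generalized
Whittle--Mat\'ern fields of a given smoothness are in one-to-one correspondence with
pairs of positive continuous functions, the standard deviation and the local range.
Regressions and priors for these functions therefore describe exact properties of
the field, and the effect of vertices and boundaries on both can be removed.

Since the weight enters only through the mass and stiffness forms, finite element
matrices for $A_w$ have the usual sparsity pattern. We have not analyzed the
discretized inverse problem, and its convergence rate is a natural next question.
Another is to characterize the local ranges that are attained with $\kappa^2>0$.

\appendix
\numberwithin{equation}{section}

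\section{Heat kernel estimates}\label{app:heat}

Let $p_t(x,y)$ be the kernel of $P_t=e^{-tA_w}$ with respect to $w\,dy$, and let
$\dot p_t=\partial_tp_t$. Suppose that $M^{-1}\le w\le M$. By \eqref{eq:geometry}, the
Dirichlet form of $A_w$ has the doubling property and satisfies the Poincar\'e
inequality, with constants depending only on $\Gamma$ and $M$. We use the following
consequences \citep{Sturm1995,Sturm1996,Gyrya2011}, whose constants have the same
dependence.

Non-negative local solutions of the heat equation satisfy the scale-invariant
parabolic Harnack inequality. The kernel is jointly continuous, and $P_t1=1$. With
$\bar t=\min\{t,1\}$ and $N_t(x,y)=\bar t^{-n/2}e^{-c\,d(x,y)^2/\bar t}$,
\begin{align}
 p_t(x,y)+\bar t\,|\dot p_t(x,y)|&\le CN_t(x,y),\label{eq:H1}\\
 p_t(x,y)&\ge c\,t^{-n/2}e^{-Cd(x,y)^2/t}\qquad(t\le1),\label{eq:H2}\\
 |p_t(x,y)-p_t(x,z)|&\le C\bigl(d(y,z)/\sqrt{\bar t}\bigr)^\beta N_t(x,z)
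 \qquad\bigl(d(y,z)\le2\sqrt{\bar t}\bigr),\label{eq:H3}
\end{align}
for some $\beta\in(0,1)$. We decrease $\beta$ so that $\beta<2\nu$. By \eqref{eq:H1},
estimate \eqref{eq:H3} holds for all $y,z$ if $N_t$ is replaced by $\bar t^{-n/2}$.

Test the equation $A_wp_t(x,\cdot)=-\dot p_t(x,\cdot)$ with
$\eta^2(p_t(x,\cdot)-p_t(x,z))$, where $\eta$ is a Lipschitz cutoff between $B(z,h)$
and $B(z,2h)$. Together with \eqref{eq:H1} and \eqref{eq:H3}, this gives
\begin{equation}\label{eq:H4}
 \|\nabla p_t(x,\cdot)\|_{L_2(B(z,h))}
 \le Ch^{n/2-1}\bigl(h/\sqrt{\bar t}\bigr)^\beta N_t(x,z),\qquad h\le\sqrt{\bar t}.
\end{equation}

The covariance of $v$ is
\begin{equation}\label{eq:sub}
 \varrho(x,y)=\int_0^\infty\omega(t)p_t(x,y)\,dt,\qquad
 \omega(t)=\frac{t^{\alpha-1}e^{-\lambda t}}{\Gam(\alpha)}.
\end{equation}
Since $\beta<2\nu$, it is positive and $\beta$-H\"older continuous, and
$G\ge\lambda^{-\alpha}/\int w$. These bounds are uniform when $\log w$ and
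$\log\lambda$ range over bounded sets. By Dini's theorem, the eigenfunction expansion
of $\varrho$ converges uniformly.

Finally, for every weight, the wave equation of $A_w$ has propagation speed at most
one. This follows from the Davies--Gaffney estimate \citep{Sturm1995,Sikora2004}. We
use it in the manner of \citet{Cheeger1982}. Let $F$ be even, with
$|F(\xi)|\le C(1+\xi^2)^{-\alpha}$ and with integrable Fourier transform $\hat F$
supported in $[-T,T]$. Then
\begin{equation}\label{eq:FP}
 F(\sqrt{A_w})(x,y):=\sum_jF(\sqrt{\mu_j})\psi_j(x)\psi_j(y)=0
 \qquad\text{if }d(x,y)>T .
\end{equation}
We fix an even real Schwartz function $F_0$ with $F_0(0)=1$ whose Fourier transform is
supported in $(-1,1)$.

\section{Proof of Proposition~\ref{prp:apriori}}\label{app:apriori}

Dividing all distances by $R$ replaces $\lambda$ by $R^2\lambda$ and $S_L$ by
$R^{-2\nu}S_L$. It does not affect the constants in \eqref{eq:geometry}, or those in
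\eqref{eq:H1} and \eqref{eq:H2} for $t\le1$. No other constants of $\Gamma$ are used
below, so we may assume that $R=1$ and
\[
 M^{-1}\le wG\le M .
\]
\emph{In this appendix, $c$ and $C$ do not depend on $w$ or $\lambda$.} We write
$A=A_w$.

For non-negative $g\in H^1\cap L_\infty$ and bounded $W$, we write $Ag\le Wg$ if
$\int w\nabla g\cdot\nabla\zeta\le\int wWg\zeta$ for all non-negative
$\zeta\in H^1\cap L_\infty$. We call $g$ a \emph{$(\Lambda,a)$-barrier} if
\[
 Ag\le\Lambda g\qquad\text{and}\qquad a\sqrt G\le g\le\sqrt G .
\]
Let $G_\Lambda=\sum_{\lambda_j\le\Lambda}\lambda_j^{-\alpha}\psi_j^2$ and
$g_\Lambda=\sqrt{G_\Lambda}$. The two parts of the first lemma are versions of an
inequality of \citet{Hoffmann1977} and of Kato's inequality.

\begin{lemma}\label{lem:sub}
(i) $Ag_\Lambda\le\Lambda g_\Lambda$. (ii) If $Ag_i\le\Lambda_ig_i$ for $i=1,2$, then
$g=\max\{g_1,g_2\}$ satisfies
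$Ag\le(\Lambda_11_{\{g_1>g_2\}}+\Lambda_21_{\{g_1\le g_2\}})g$.
\end{lemma}

\begin{proof}
(i) If $\Lambda<\lambda$, then $g_\Lambda=0$. Otherwise, the vector
$\mathbf f=(\lambda_j^{-\alpha/2}\psi_j)_{\lambda_j\le\Lambda}$ has norm $g_\Lambda$,
which is bounded away from zero because $\psi_1$ is constant. Test $Af_j=\mu_jf_j$
with $\zeta f_j/g_\Lambda$ and sum over $j$:
\[
 \int w\nabla g_\Lambda\cdot\nabla\zeta
 +\int w\zeta\,\frac{|\nabla\mathbf f|^2-|\nabla g_\Lambda|^2}{g_\Lambda}
 \le\Lambda\int wg_\Lambda\zeta .
\]
The second integral is non-negative.

(ii) Put $\vartheta=\min\{(g_1-g_2)_+/\varepsilon,1\}$. Test the two inequalities with
$\zeta\vartheta$ and $\zeta(1-\vartheta)$ and add them. Then drop the non-negative term
$\int w\zeta\nabla(g_1-g_2)\cdot\nabla\vartheta$ from the left side and let
$\varepsilon\to0$.
\end{proof}

The next lemma shows that a barrier forces the high frequencies to be small on
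average.

\begin{lemma}\label{lem:tail}
Let $\gamma_1=2\nu/(n+2)$. If $\Lambda\ge1$ and a $(\Lambda,1/2)$-barrier exists, then
every ball $B$ of radius $h=\Lambda^{-1/2}$ satisfies
\[
 \int_B\bigl(1-G_{\Lambda/4}/G\bigr)\le C\Lambda^{-\gamma_1}|B| .
\]
\end{lemma}

\begin{proof}
Let $g$ be the barrier and put
$\mathbf f=(\lambda_j^{-\alpha/2}\psi_j)_{\Lambda/4<\lambda_j\le\Lambda}$. Then
$wg^2\asymp1$ and $|\mathbf f|\le\sqrt G\le2g$. Testing $Ag\le\Lambda g$ with
$\eta^2g$ gives
\[
 \int w\eta^2|\nabla g|^2\le\int w\bigl(4|\nabla\eta|^2+2\Lambda\eta^2\bigr)g^2,
\]
and the same inequality holds for each component of $\mathbf f$. Take for $\eta$ a
cutoff between the concentric balls $2B$ and $3B$. The quotient
$\mathbf q=\mathbf f/g$ then satisfies
\begin{equation}\label{eq:energy}
 \int_{2B}|\nabla\mathbf q|^2
 \le C\int_{2B}w\bigl(|\nabla\mathbf f|^2+|\nabla g|^2\bigr)\le Ch^{n-2},
\end{equation}
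where we used $g^{-2}\le Cw$. For any ball $Q$, Bessel's inequality in
$L_2(\Gamma,w\,dx)$, applied to the function $1_Q/(wg)$, gives
\begin{equation}\label{eq:bessel}
 \Bigl|\int_Q\mathbf q\Bigr|^2\le(\Lambda/4)^{-\alpha}\int_Q\frac1{wg^2}
 \le Ch^{2\alpha}|Q| .
\end{equation}
For $\theta\in(0,1]$, cover $B$ by at most $C\theta^{-n}$ balls $Q\subset2B$ of radius
$\theta h$ with bounded overlap. The Poincar\'e inequality on each $Q$,
\eqref{eq:energy} and \eqref{eq:bessel} yield
\[
 \int_B|\mathbf q|^2\le C\theta^2h^n+C\theta^{-n}h^{2\alpha}
 =Ch^n\bigl(\theta^2+\theta^{-n}h^{2\nu}\bigr).
\]
Choose $\theta^{n+2}=h^{2\nu}$. Since $(G_\Lambda-G_{\Lambda/4})/G\le|\mathbf q|^2$, we
obtain
\[
 \int_B(G_\Lambda-G_{\Lambda/4})/G\le C\Lambda^{-\gamma_1}|B| .
\]
For every $k\ge0$, $g$ is also a $(4^k\Lambda,1/2)$-barrier. Covering $B$ by balls of
radius $2^{-k}h$, we get the same bound over $B$ with $\Lambda$ replaced by
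$4^k\Lambda$. Summing over $k$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:halve}
Let $\gamma_2=\gamma_1/(n+2)$. There are constants $\Lambda_1\ge1$ and $C_1$,
independent of $w$ and $\lambda$, with the following property. If
$\Lambda\ge\Lambda_1$, $a\ge1/2$ and a $(\Lambda,a)$-barrier exists, then so does a
$(\Lambda/2,a-C_1\Lambda^{-\gamma_2})$-barrier.
\end{lemma}

\begin{proof}
Let $g$ be the barrier and put $\varepsilon=\Lambda^{-\gamma_1/2}$, which is at most
$1/2$ if $\Lambda_1$ is large. Define
\[
 E=\bigl\{g_{\Lambda/4}<(1-\varepsilon)\sqrt G\bigr\},\qquad
 \tilde g=\max\{(1-\varepsilon)g,\ g_{\Lambda/4}\}.
\]
On $E$ we have $1-G_{\Lambda/4}/G\ge\varepsilon$. By Lemma~\ref{lem:tail},
$|E\cap B|\le C\varepsilon|B|$ for all balls $B$ of radius $\Lambda^{-1/2}$. Outside
$E$ we have $(1-\varepsilon)g\le g_{\Lambda/4}$, so Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:tildeg}
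 A\tilde g\le(\Lambda/4+\Lambda1_E)\tilde g .
\end{equation}

We now remove the term $\Lambda1_E$. The weight $\hat w=w\tilde g^2$ lies between
$1/(16M)$ and $M$, so \eqref{eq:H1} applies to its semigroup $\hat P_t$ with admissible
constants. Put
\[
 \varphi=\Lambda(\Lambda+A_{\hat w})^{-1}1_E
 =\Lambda\int_0^\infty e^{-\Lambda t}\hat P_t1_E\,dt\ \ge0 .
\]
For $\theta\in(0,1]$,
\[
 \hat P_{\theta/\Lambda}1_E(x)
 \le C(\Lambda/\theta)^{n/2}\int_Ee^{-c\Lambda d(x,y)^2}dy
 \le C\varepsilon\theta^{-n/2}.
\]
Since $\hat P_t$ is a contraction on $L_\infty$, it follows that
$\varphi\le\theta+C\varepsilon\theta^{-n/2}$. With
$\theta=\varepsilon^{2/(n+2)}=\Lambda^{-\gamma_2}$, we get
$\varphi\le C\Lambda^{-\gamma_2}$. We take $\Lambda_1$ so large that $\varphi\le1/5$.

Let $f=1-\varphi$, so that $A_{\hat w}f=\Lambda\varphi-\Lambda1_E$. For a test function
$\zeta\ge0$, we have the identity
\[
 w\nabla(\tilde gf)\cdot\nabla\zeta
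 =w\nabla\tilde g\cdot\nabla(f\zeta)+\hat w\nabla f\cdot\nabla(\zeta/\tilde g).
\]
Integrating and using \eqref{eq:tildeg},
\[
 \int w\nabla(\tilde gf)\cdot\nabla\zeta
 \le\Lambda\int w\tilde g\zeta\Bigl(\frac f4+(f-1)1_E+\varphi\Bigr)
 \le\frac\Lambda2\int w\tilde gf\zeta,
\]
because $f\le1$ and $\varphi\le f/4$. Finally,
$a(1-\varepsilon)(1-C\Lambda^{-\gamma_2})\sqrt G\le\tilde gf\le\sqrt G$ and
$\varepsilon\le\Lambda^{-\gamma_2}$. Thus $\tilde gf$ is the required barrier.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:apriori}]
\textbf{Step 1} (A barrier at a fixed level). Choose $\Lambda_0\ge\Lambda_1$ such that
$C_1\sum_{k\ge0}(2^k\Lambda_0)^{-\gamma_2}\le1/4$, and such that the factor
$C\Lambda_0^{-\gamma_1}$ in Lemma~\ref{lem:tail} is less than one. As
$G_\Lambda\to G$ uniformly, $g_\Lambda$ is a $(\Lambda,3/4)$-barrier for
$\Lambda=2^k\Lambda_0$ with some $k$, which may depend on $w$ and $\lambda$. Applying
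Lemma~\ref{lem:halve} $k$ times gives a $(\Lambda_0,1/2)$-barrier $g$. By
Lemma~\ref{lem:tail}, $G_{\Lambda_0/4}$ is not identically zero. Hence
$\lambda\le\Lambda_0/4$.

\textbf{Step 2} (A lower bound for $w$). Put $\hat w=wg^2\asymp1$ and
$q=1/g\asymp\sqrt w$. Since $\hat w\nabla q=-w\nabla g$ and $\hat wq=wg$, we have
\[
 \int\hat w(\nabla q\cdot\nabla\zeta+\Lambda_0q\zeta)\ge0\qquad\text{for all }\zeta\ge0 .
\]
Taking $\zeta=\hat P_t\zeta_0$ with $\zeta_0\ge0$ shows that
$e^{-\Lambda_0t}\hat P_tq$ is non-increasing in $t$. Therefore
$q\ge e^{-\Lambda_0}\hat P_1q$, and \eqref{eq:H2} gives
\begin{equation}\label{eq:super}
 \sqrt{w(x)}\ge c\int_{B(x,3)}\sqrt w\qquad\text{for almost all }x .
\end{equation}

\textbf{Step 3} (An upper bound for $w$). For $T>0$ we have $F_0(T\sqrt A)1=1$. By
\eqref{eq:FP} and the Cauchy--Schwarz inequality,
\[
 1\le\int_{B(x,T)}w\ \sum_jF_0(T\sqrt{\mu_j})^2\psi_j(x)^2
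 \le C(\lambda+T^{-2})^\alpha G(x)\int_{B(x,T)}w .
\]
Here we used $\lambda+\mu_j\le(\lambda+T^{-2})(1+T^2\mu_j)$ and the decay of $F_0$.
Multiplying by $w(x)$,
\begin{equation}\label{eq:meanvalue}
 w(x)\le C(\lambda+T^{-2})^\alpha\int_{B(x,T)}w .
\end{equation}
Take $T=\lambda^{-1/2}$ and the essential supremum over $x$. This gives
$1\le C\lambda^{\nu}$, which is the lower bound for $\lambda$.

\textbf{Step 4} (Conclusion). Let $I(x)=\int_{B(x,1)}\sqrt w$. By \eqref{eq:super},
$\sqrt w\ge cI$, and $I(y)\ge cI(x)$ whenever $d(x,y)\le1$. The number
$K=\esssup\sqrt w/I$ is finite because $w$ is a weight. By \eqref{eq:meanvalue} with
$T=1$,
\[
 w(x)\le C\int_{B(x,1)}KI\sqrt w\le CKI(x)^2 .
\]
Hence $K^2\le CK$, so that $\sqrt w\asymp I$. The comparison of $w(x)$ and $w(y)$
follows by chaining along a shortest path.
\end{proof}

\section{Proof of Proposition~\ref{prp:derivative}}\label{app:derivative}

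From now on, constants may depend on bounds for $\log w$ and $\log\lambda$ unless
otherwise stated. Let $w$ and $\tilde w$ be weights with heat kernels $p$ and
$\tilde p$. For $0<a\le b$ and $t=a+b$, define
\[
 J_{a,b}=\nabla p_a\cdot\nabla\tilde p_b+\nabla\tilde p_a\cdot\nabla p_b
 +p_a\dot{\tilde p}_b+\tilde p_a\dot p_b
 +\frac4t1_{\{a\ge t/4\}}\,p_{t/2}\tilde p_{t/2},
\]
where all kernels are evaluated at $(x,y)$ and gradients are taken in $y$. Put
\[
 k(x,y)=\iint_{a\le b}\omega(a+b)J_{a,b}(x,y)\,da\,db .
\]
We say that a finite signed measure $m$ has \emph{exponent} $\gamma\ge0$ if
$|m|(B(z,h))\le Ch^\gamma$ for all $z\in\Gamma$ and $h\le1$. A covering argument then
gives
\begin{equation}\label{eq:gaussm}
 \int N_a(x,z)\,|m|(dx)\le C\bar a^{(\gamma-n)/2}.
\end{equation}

\begin{lemma}\label{lem:kernel}
\begin{enumerate}[(i)]
\item The map $(\log w,\log\tilde w,\lambda,x)\mapsto k(x,\cdot)\in L_1(\Gamma)$ is well
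defined and continuous.
\item If $m$ has exponent $\gamma\le n-2$, then the measure with density
$y\mapsto\int k(x,y)\,m(dx)$ has exponent $\gamma+\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:H1} and \eqref{eq:H4}, for $h\le\sqrt{\bar a}$,
\begin{equation}\label{eq:ball}
 \int_{B(z,h)}|J_{a,b}(x,y)|\,dy
 \le Ch^{n-2+2\beta}\,\bar a^{-\beta/2}\,\bar b^{-(n+\beta)/2}N_a(x,z).
\end{equation}
For the terms without gradients we used $h^2/\bar b\le h^{2\beta}(\bar a\bar b)^{-\beta/2}$.
If instead $\sqrt{\bar a}\le h\le1$, cover $B(z,h)$ by balls of radius $\sqrt{\bar a}$
with $\sqrt{\bar a}$-separated centers $z_i\in B(z,h)$, and note that
\[
 \sum_iN_a(x,z_i)\le C\bar a^{-n/2}e^{-c\,d(x,z)^2/h^2}.
\]
Consequently, for any $m$ of exponent $\gamma$,
\begin{equation}\label{eq:cases}
 \int\!\!\int_{B(z,h)}|J_{a,b}|\,dy\,|m|(dx)\le C\,\bar b^{-(n+\beta)/2}
 \begin{cases}
 h^\gamma\,\bar a^{-1+\beta/2},&\sqrt{\bar a}\le h,\\
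 h^{n-2+2\beta}\,\bar a^{(\gamma-n-\beta)/2},&\sqrt{\bar a}\ge h .
 \end{cases}
\end{equation}
If $\gamma\le n-2$, the integral of the right side over $0<a\le b$ is at most
$C(1+b)\bar b^{-(n+\beta)/2}h^{\gamma+\beta}$. Further,
$\omega(a+b)\le Cb^{\alpha-1}e^{-\lambda b}$ and $\beta<2\nu$, so the integral over $b$
converges. This proves (ii).

With $m=\delta_x$ and $h=1$, \eqref{eq:cases} gives
\begin{equation}\label{eq:dominate}
 \|J_{a,b}(x,\cdot)\|_{L_1}\le C\bar a^{-1+\beta/2}\,\bar b^{-(n+\beta)/2},
\end{equation}
which is integrable against $\omega(a+b)$. By dominated convergence, (i) follows if, for
fixed $t$, the functions $p_t(x,\cdot)\in H^1$ and $\dot p_t(x,\cdot)\in L_2$ depend
continuously on $(\log w,x)$.

By the Lax--Milgram lemma, $(1+A_w)^{-1}:L_2\to H^1$ is norm continuous in $\log w$.
Approximation by polynomials in this resolvent shows that $f(A_w):L_2\to L_2$ is norm
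continuous whenever $f$ is continuous and vanishes at infinity. Hence
$P_t:L_2\to H^1$ and $A_wP_t:L_2\to L_2$ are norm continuous. The kernels are
equicontinuous by \eqref{eq:H3}, so convergence of the operators implies uniform
convergence of the kernels. It remains to write $p_t(x,\cdot)=P_{t/2}\,p_{t/2}(x,\cdot)$.
\end{proof}

\begin{lemma}\label{lem:C1}
The map $\Phi$ is continuously differentiable and, with $k$ computed for $\tilde w=w$,
\begin{equation}\label{eq:DPhi}
 G\,D\Phi(\ell)\eta=G\eta-\int k(\cdot,y)\eta(y)w(y)\,dy-\lambda\bar\eta\,\partial_\lambda G,
\end{equation}
where $\bar\eta$ is the mean of $\eta$. The operator $I-D\Phi(\ell)$ is compact from
$L_\infty(\Gamma)$ to $C(\Gamma)$.
\end{lemma}

\begin{proof}
Fix $x$ and $t$. The weak forms of the two heat equations give
\[
 \frac{d}{da}\int w\,p_a\tilde p_{t-a}\,dy
 =\int(\tilde w-w)\bigl(\nabla p_a\cdot\nabla\tilde p_{t-a}+p_a\dot{\tilde p}_{t-a}\bigr)dy .
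\]
Integrate over $0<a<t/2$, noting that $\int w\,p_a\tilde p_{t-a}\,dy\to\tilde p_t(x,x)$ as
$a\to0$. Subtracting the identity in which $w$ and $\tilde w$ are interchanged, we obtain
\[
 p_t(x,x)-\tilde p_t(x,x)=\int_0^{t/2}\!\!\int(\tilde w-w)J_{a,t-a}(x,y)\,dy\,da .
\]
For two weights and a common $\lambda$, \eqref{eq:sub} and \eqref{eq:dominate} therefore
give
\[
 G(x)-\tilde G(x)=\int k(x,y)(\tilde w-w)(y)\,dy .
\]
By Lemma~\ref{lem:kernel}(i), $G$ has a continuous partial derivative with respect to
$w$. By \eqref{eq:sub}, the same holds for $\lambda$. The chain rule gives
\eqref{eq:DPhi}. Compactness follows from the Arzel\`a--Ascoli theorem, since
$x\mapsto k(x,\cdot)\in L_1(\Gamma)$ is continuous.
\end{proof}

We now express the derivative through a positive definite kernel. Put
\[
 \chi(x,y)=\iint_{a\le b}\omega(a+b)\,p_a(x,y)p_b(x,y)\,da\,db,\qquad
 \chi[f]=\int\chi(\cdot,y)f(y)w(y)\,dy .
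\]
By the semigroup property, $\chi[1]=-\partial_\lambda G/2$.

\begin{lemma}\label{lem:range}
For every $f\in L_\infty(\Gamma)$, there is an $\eta\in C(\Gamma)$ with
$G\,D\Phi(\ell)\eta=\chi[f]$.
\end{lemma}

\begin{proof}
Let $f_0$ be the mean of $f$ with respect to $w\,dx$. Solve $A_w\eta=f-f_0$, and choose
the free constant so that $2\lambda\bar\eta=f_0$. The function
$\eta=P_1\eta+\int_0^1P_tA_w\eta\,dt$ is continuous. For $f_1=p_a(x,\cdot)$ and
$f_2=p_{t-a}(x,\cdot)$, the product rule gives
\begin{align*}
 \int w(A_w\eta)f_1f_2
 &=\int w\eta\bigl(f_1A_wf_2+f_2A_wf_1-2\nabla f_1\cdot\nabla f_2\bigr)\\
 &=-\frac d{da}\int w\eta\,p_ap_{t-a}
 -2\int w\eta\bigl(p_a\dot p_{t-a}+\nabla p_a\cdot\nabla p_{t-a}\bigr).
\end{align*}
The integral of the right side over $0<a<t/2$ equals
\[
 \eta(x)p_t(x,x)-\int_0^{t/2}\!\!\int w\eta\,J_{a,t-a}(x,y)\,dy\,da .
\]
Integrating against $\omega(t)$ yields
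$\chi[A_w\eta]=G\eta-\int k(\cdot,y)\eta(y)w(y)\,dy$. By \eqref{eq:DPhi},
$G\,D\Phi(\ell)\eta=\chi[A_w\eta+2\lambda\bar\eta]=\chi[f]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:derivative}]
By Lemma~\ref{lem:C1}, $D\Phi(\ell)$ is a Fredholm operator of index zero on both
$L_\infty(\Gamma)$ and $C(\Gamma)$, and its kernel is contained in $C(\Gamma)$. It thus
suffices to show that its range is dense in $C(\Gamma)$. Let $m$ be a finite signed
measure with $\int G\,D\Phi(\ell)\eta\,dm=0$ for all $\eta\in C(\Gamma)$. We must show
that $m=0$.

By \eqref{eq:DPhi}, for some constant $c_0\in\R$,
\[
 G(y)\,m(dy)=\Bigl(w(y)\int k(x,y)\,m(dx)+c_0\Bigr)dy .
\]
Every finite measure has exponent $0$, and $dy$ has exponent $n$. Finitely many
applications of Lemma~\ref{lem:kernel}(ii) therefore show that $m$ has an exponent
$\gamma>n-2$. For $n=1$, no application is needed. By \eqref{eq:gaussm},
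\[
 \int p_a(x,y)p_b(x,y)\,|m|(dx)\le C\bar a^{(\gamma-n)/2}\,\bar b^{-n/2},
\]
and the right side is integrable against $\omega(a+b)$ over $a\le b$. Hence
$U(y)=\int\chi(x,y)\,m(dx)$ is continuous, by dominated convergence.

Lemma~\ref{lem:range} gives $\int Ufw=\int\chi[f]\,dm=0$ for all bounded $f$, so $U$
vanishes identically. Therefore
\[
 0=\int U\,dm=\iint_{a\le b}\omega(a+b)\sum_{i,j}e^{-a\mu_i-b\mu_j}
 \Bigl(\int\psi_i\psi_j\,dm\Bigr)^2da\,db .
\]
As $\psi_1$ is a non-zero constant, $\int\psi_j\,dm=0$ for all $j$. Thus
$\int P_tf\,dm=0$ for all $f\in C(\Gamma)$ and $t>0$. Since $P_tf\to f$ uniformly as
$t\to0$, we conclude that $m=0$.
\end{proof}

\section{Proofs of Propositions~\ref{prp:local} and \ref{prp:practical}}\label{app:range}

Both results are unaffected by multiplying the field by a positive function, so we work
with $v$.

\begin{proof}[Proof of Proposition~\ref{prp:local}]
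Normalize $w$ so that $w(x)=1$. Then $\V(v(x))=S_L(x)$. Divide all distances by
$\delta$, write $A_\delta=\delta^2A_w$, and let $\|\cdot\|$ be the weighted $L_2$ norm on
the rescaled space. Identify balls around $x$ with balls around $0\in\R^n$, using normal
coordinates in the manifold case, and let $B$ be the unit ball.

The conditional variance is the supremum of $f(x)^2$ over the functions in the unit ball
of the Cameron--Martin space that vanish at the conditioning points. By scaling, it equals
$\delta^{2\nu}b(\delta)$, where
\[
 b(\delta)=\sup\bigl\{f(0)^2:\ \|(\lambda\delta^2+A_\delta)^{\alpha/2}f\|\le1,\
 f=0\text{ outside }B\bigr\}.
\]
We show that $b(\delta)$ converges to
\[
 b_\nu=\sup_{0\ne f\in C_c^\infty(B)}
 \frac{f(0)^2}{\|(-\Delta)^{\alpha/2}f\|^2_{L_2(\R^n)}},
\]
which is finite by the Sobolev and Poincar\'e inequalities. For a Mat\'ern field on
$\R^n$, the corresponding supremum has $\kappa^2\delta^2-\Delta$ in place of $-\Delta$,
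and it increases to $b_\nu$ as $\delta\to0$. Together with \eqref{eq:nominal}, this proves
the last assertion.

\textbf{Step 1} (Convergence and compactness). The rescaled heat kernels satisfy
\eqref{eq:H1}--\eqref{eq:H4} uniformly, and the rescaled weights and metrics converge
locally uniformly to the Euclidean ones. Every locally uniform limit of the kernels thus
solves the Euclidean heat equation, with Gaussian bounds and unit mass, and so it is the
Gauss kernel.

Suppose that continuous functions $f_\delta$ vanish outside $B$ and converge uniformly to
$f$. Then $\langle f_\delta,e^{-tA_\delta}f_\delta\rangle\to\langle f,e^{t\Delta}f\rangle$
for all $t\ge0$. By the continuity theorem for Laplace transforms, the spectral measures of
$f_\delta$ converge weakly to that of $f$. Further, \eqref{eq:H3}, the representation
\eqref{eq:sub} for $(1+A_\delta)^{-\alpha}$ and the Cauchy--Schwarz inequality give
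\begin{equation}\label{eq:equi}
 |f(y)-f(z)|\le C\|(1+A_\delta)^{\alpha/2}f\|\,|y-z|^{\beta/2},\qquad y,z\in\overline B .
\end{equation}

\textbf{Step 2} (Upper bound). Let $f_\delta$ be admissible in the definition of
$b(\delta)$, and let $\Pi=1_{[0,\varepsilon]}(A_\delta)$. For $\delta^2\le\varepsilon$,
estimate \eqref{eq:H1} gives
\[
 \|\Pi f_\delta\|^2\le e\,\langle f_\delta,e^{-A_\delta/\varepsilon}f_\delta\rangle
 \le C\varepsilon^{n/2}\|f_\delta\|_{L_1}^2\le\tfrac12\|f_\delta\|^2,
\]
if $\varepsilon$ is small and fixed. Since
$\|(I-\Pi)f_\delta\|^2\le\varepsilon^{-\alpha}$, the norms $\|f_\delta\|$ are bounded. By
\eqref{eq:equi}, a subsequence converges uniformly to some $f$ supported in $\overline B$.
By Step 1 and Fatou's lemma, $\|(-\Delta)^{\alpha/2}f\|_{L_2(\R^n)}\le1$. Dilation and
mollification approximate $f$ in $H^\alpha(\R^n)$ by elements of $C_c^\infty(B)$, so
$f(0)^2\le b_\nu$. Hence $\limsup b(\delta)\le b_\nu$.

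\textbf{Step 3} (Lower bound). Let $0\ne f\in C_c^\infty(B)$ and
$f_\delta=F_0(\varepsilon\sqrt{A_\delta})f$. By \eqref{eq:FP}, $f_\delta$ vanishes outside
$B$ if $\varepsilon$ is small. Put $f^\varepsilon=F_0(\varepsilon\sqrt{-\Delta})f$. By
Step 1,
\[
 \|(\lambda\delta^2+A_\delta)^{\alpha/2}f_\delta\|\to
 \|(-\Delta)^{\alpha/2}f^\varepsilon\|_{L_2(\R^n)},
\]
and, by polarization, $f_\delta\to f^\varepsilon$ weakly on $B$. The convergence is uniform
by \eqref{eq:equi}. Therefore
\[
 \liminf b(\delta)\ge f^\varepsilon(0)^2\big/\|(-\Delta)^{\alpha/2}f^\varepsilon\|_{L_2(\R^n)}^2 .
\]
Letting $\varepsilon\to0$ and taking the supremum over $f$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:practical}]
In this proof, constants depend only on $\Gamma$, $\alpha$ and $M$. By
Proposition~\ref{prp:apriori}, $\lambda\asymp R^{-2}$, and $w\asymp w_0:=w(x)$ on
$B(x,4R)$.

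For the upper bound, we may assume that $D=\sqrt\lambda\,d(x,y)\ge2$. The Fourier transform
of $F(\xi)=(1+\xi^2)^{-\alpha}$ is smooth on $|t|\ge1$, and each of its derivatives is
$O(e^{-|t|/2})$ there. Using a smooth cutoff between $|t|=D-1$ and $|t|=D-1/2$, write
$F=F_1+F_2$, where $\hat F_1$ is supported in $|t|\le D-1/2$ and $|F_2|\le Ce^{-D/2}F$. We
have $\varrho=\lambda^{-\alpha}F(\sqrt{A_w/\lambda})$, and $F_1$ does not contribute at
$(x,y)$ by \eqref{eq:FP}. The Cauchy--Schwarz inequality now gives
$\varrho(x,y)\le Ce^{-D/2}\sqrt{G(x)G(y)}$.

For the lower bound, we may assume that $d(x,y)\le R$. On $B(x,4R)$, the functions
$(t,z)\mapsto p_t(x,z)$ and $(t,z)\mapsto p_t(y,z)$ solve the heat equation of the weight
that equals $w/w_0$ on this ball and $1$ elsewhere. They also have unit mass with respect
to $w\,dz$. The Harnack inequality for the modified weight therefore bounds them by
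$Cw_0^{-1}t^{-n/2}$ on $B(x,2R)$ for $t\le2R^2$. The resulting H\"older estimate gives
\[
 H_t:=p_t(x,x)+p_t(y,y)-2p_t(x,y)\le Cw_0^{-1}t^{-n/2}\bigl(d(x,y)/\sqrt t\bigr)^\beta,
 \qquad t\le R^2 .
\]
Since $H_t$ is non-increasing in $t$ and $\lambda\ge cR^{-2}$,
\[
 \V(v(x)-v(y))=\int_0^\infty\omega(t)H_t\,dt
 \le Cw_0^{-1}R^{2\nu}\bigl(d(x,y)/R\bigr)^\beta .
\]
Finally, $G(x)\asymp G(y)\asymp R^{2\nu}/w_0$, and
\[
 1-\Cor(v(x),v(y))\le\frac{\V(v(x)-v(y))}{2\sqrt{G(x)G(y)}}.\qedhere
\]
\end{proof}

\section{Proofs of Propositions~\ref{prp:markov} and \ref{prp:regularity}}\label{app:graphs}

\begin{proof}[Proof of Proposition~\ref{prp:markov}]
Here $c_\nu=1/4$, so $S_L=r/4$. Let $\mathfrak h(f,g)=\int w(f'g'+\lambda fg)$ and
$\varrho_x=\varrho(x,\cdot)$, so that $\mathfrak h(\varrho_x,f)=f(x)$ for all
$f\in H^1(\Gamma)$. The function $g=\varrho_x-\varrho(x,z)\varrho_z/G(z)$ vanishes at $z$.
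Its negative part thus satisfies
$-\mathfrak h(g_-,g_-)=\mathfrak h(g,g_-)=g_-(x)\ge0$, so $g\ge0$. In other words,
\begin{equation}\label{eq:bottleneck}
 \varrho(x,z)\varrho(z,y)\le\varrho(x,y)G(z).
\end{equation}
Hence $D(x,y)=-2\log\Cor(v(x),v(y))$ satisfies the triangle inequality. For finite graphs,
this type of inequality is studied by \citet{Chebotarev2011}.

Put $q=\log(\varrho_x/\varrho_y)$ and $\pi_{xy}=w\varrho_x\varrho_y/\varrho(x,y)$. For
$f\in H^1(\Gamma)$,
\[
 \int\pi_{xy}\,q'f'
 =\frac{\mathfrak h(\varrho_x,\varrho_yf)-\mathfrak h(\varrho_y,\varrho_xf)}{\varrho(x,y)}
 =f(x)-f(y).
\]
It follows that
\[
 D(x,y)=q(x)-q(y)=\sup_f\frac{(f(x)-f(y))^2}{\int\pi_{xy}|f'|^2}.
\]
By \eqref{eq:bottleneck}, $\pi_{xy}\le wG=r/4$, and so $D\ge4d_r^{\rm res}$.

On the other hand, the Cauchy--Schwarz inequality bounds $D(x,y)$ by the integral of
$1/\pi_{xy}$ along any path from $x$ to $y$. Divide a $d_r$-shortest path into short pieces,
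apply this bound to each piece, and use the triangle inequality. By the uniform continuity
of $\varrho$, the functions $\pi$ associated with the pieces approach $r/4$ uniformly on them
as the pieces shrink. This gives $D\le4d_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:regularity}]
Split $\mathbf v=(\lambda_j^{-\alpha/2}\psi_j)_j$ into blocks $\mathbf v_k$, where
$\mathbf v_0$ corresponds to $\lambda_j\le1$ and $\mathbf v_k$ to
$4^{k-1}<\lambda_j\le4^k$. Since
$\sum_{\lambda_j\le\Lambda}\psi_j(x)^2\le e\,p_{1/\Lambda}(x,x)$, estimate \eqref{eq:H1}
gives $\|\mathbf v_k\|_\infty\le C2^{-k\nu}$. On each edge,
\begin{equation}\label{eq:ode}
 \mathbf v_k'=\mathbf f_k/w,\qquad \mathbf f_k'=-wD_k\mathbf v_k,
\end{equation}
where the first equation defines $\mathbf f_k$ and $D_k$ is a diagonal matrix of norm at
most $4^k$. The second equation bounds the oscillation of $\mathbf f_k$ on an interval of
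length comparable to $2^{-k}$ by $C2^{k(1-\nu)}$. Integrating the first equation over such
an interval then gives $\|\mathbf f_k\|_\infty\le C2^{k(1-\nu)}$.

(i) If $w\in W^{m,\infty}(e)$, repeated differentiation of \eqref{eq:ode} gives
\begin{equation}\label{eq:blocks}
 \|\mathbf v_k^{(i)}\|_{L_\infty(e)}\le C2^{k(i-\nu)},\qquad 0\le i\le m+1 .
\end{equation}
If also $m+1<\nu$, then $\mathbf v$, $G=|\mathbf v|^2$ and $w=c_\nu r^{2\nu}/G$ all belong to
$W^{m+1,\infty}$ on $e$. By induction, \eqref{eq:blocks} holds for every integer
$0\le m<\nu$. Interpolation gives
$\|\mathbf v_k\|_{C^{m,\gamma}(e)}\le C2^{k(m+\gamma-\nu)}$, which is summable if
$m+\gamma<\nu$. Thus $u=\sigma v/\sqrt G$ belongs to $C^{m,\gamma}(e)$ as a function with
values in $L_2(\Omega)$, for all such $m$ and $\gamma$. Since $u$ is Gaussian, the
Kolmogorov--Chentsov theorem applied to its $m$th derivative gives the result.

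(ii) The positive elements of $\mathcal D$ are stable under products, real powers and
quotients. The ground state of a classical operator belongs to $\mathcal D$. Conversely, if
$\sqrt w\in\mathcal D$, then $\kappa^2=\lambda+(\sqrt w)''/\sqrt w$ is bounded and
$L=\kappa^2-\Delta$. Hence $L$ is classical if and only if $w\in\mathcal D$.

Let $\nu>1$. On each edge,
\[
 wG'=2\sum_k\mathbf v_k\cdot\mathbf f_k,\qquad
 (wG')'=2\sum_k\bigl(|\mathbf f_k|^2/w-w\,\mathbf v_k\cdot D_k\mathbf v_k\bigr),
\]
and the terms of the second series are bounded by $C4^{k(1-\nu)}$. Thus
$wG'=S_L(\log G)'$ is Lipschitz on each edge. Its outward values sum to zero at each vertex,
because the same is true of each $w\psi_j'$ and the $\psi_j$ are continuous. Therefore, if
either $w$ or $S_L$ belongs to $\mathcal D$, then so does $G$. Since $S_L=wG$, we conclude
that $w\in\mathcal D$ if and only if $S_L\in\mathcal D$, that is, if and only if
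$r\in\mathcal D$.
\end{proof}

\end{document}
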